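# The Price of Faithfulness: Exact Metropolis Correction of Projected Langevin Text Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

MuCoLa generates text by taking a Langevin step in embedding space and rounding each position to the nearest word. Du et al. (2023) showed that it converges to the wrong distribution. They set aside the Metropolis–Hastings repair because the proposal probabilities are Gaussian volumes of Voronoi cells. We ask how many nearest-word projections an exact repair needs, if every move is to keep a $1-\varepsilon$ fraction of its ideal Metropolis–Hastings probability. For $N$ positions and $V$ words, a correction that can only rerun the proposal needs $\Theta(N^2V/\varepsilon)$ projections per step at stationarity, and we prove both bounds. In particular, Barker's rule can be run exactly with $O(N^2V)$ projections, where the two-coin Bernoulli factory takes $V^N-1$ rounds. A correction that may choose which points to project needs only $\mathrm{poly}(N,\log V,1/\varepsilon)$. Neither upper bound depends on the embedding dimension, the embedding geometry, the step size or the energy.

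## 1 Introduction

Controlled text generation can be posed as sampling from an energy-based model, and several samplers use the gradient of the energy with respect to word embeddings (Kumar et al., 2022; Amini et al., 2023). One of the simplest is MuCoLa, which follows a Langevin step with a projection onto the vocabulary.

Du et al. (2023) showed that MuCoLa is not *faithful*: its limiting distribution differs from the target. They also found that a Metropolis–Hastings correction would involve Gaussian integrals over Voronoi cells, in dimensions beyond the reach of the volume algorithms they tried. They therefore replaced the proposal.

A correction, however, only has to output one bit. This suggests a question: what does it cost to make MuCoLa itself faithful, counted in the projections that MuCoLa already performs?

We answer this for two kinds of correction. For those that treat the proposal as a simulator, we determine the cost up to an absolute constant (Theorems 1 and 2). For those that choose their own query points, we show that the dependence on the vocabulary size drops from linear to polylogarithmic (Theorem 3). Both of our corrections are exactly reversible and keep a $1-\varepsilon$ fraction of the ideal spectral gap. Both evaluate the language model and its gradient only at the current and proposed sequences.

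## 2 Projected Langevin Sampling of Text

Let $\mathcal V\subset\mathbb R^d$ consist of $V\ge2$ word embeddings. The target is $\pi(x)\propto e^{-U(x)}$ on $\mathcal X=\mathcal V^N$, where $U$ is differentiable on $\mathbb R^{Nd}$. With step size $\alpha$, MuCoLa proposes
$$x'_n=\mathrm{Proj}_{\mathcal V}\big(\mu_n(x)+\sqrt\alpha\,\xi_n\big),\qquad \mu(x)=x-\tfrac\alpha2\nabla U(x),\qquad \xi\sim\mathcal N(0,I).$$
We call one evaluation of $\mathrm{Proj}_{\mathcal V}$ a *projection*. The proposal factorizes as $q(x'\mid x)=\prod_n q_n(x'_n\mid x)$, and each factor is the positive Gaussian measure of a Voronoi cell. Write
$$r=\frac{\pi(x')}{\pi(x)},\qquad R=r\,\frac{q(x\mid x')}{q(x'\mid x)}.$$
The ratio $r$ is available, but $R$ is not. The ideal Metropolis–Hastings chain has $p_{\rm MH}(x'\mid x)=q(x'\mid x)\min(1,R)$ for $x'\ne x$.

## 3 The Cost of a Correction

### 3.1 Blind and Steered Corrections

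**Definition 1.** A *correction* is a randomized procedure that accepts or rejects MuCoLa's proposal, with self-proposals counted as accepted. Let $p$ be the resulting kernel. The correction is *faithful* if $\pi$ is invariant under $p$ for every $U$. It is *$\varepsilon$-efficient* if
$$p(x'\mid x)\ge(1-\varepsilon)\,p_{\rm MH}(x'\mid x)\qquad\text{for all }x'\ne x.$$
Its *cost* is the expected number of projections it makes when $x\sim\pi$.

We consider two kinds of access, in exact real arithmetic.

- A *blind* correction uses values of $U$ on $\mathcal X$ and fresh draws from any $q_n(\cdot\mid z)$, at one projection per draw. It does not see the gradient or the noise.
- A *steered* correction also sees $\mu$ and $\xi$, and may project any point. It still learns other embeddings only as outputs of projections.

For $\varepsilon<1$, an $\varepsilon$-efficient kernel has all entries positive, so a faithful one converges to $\pi$ from every start. If it is reversible, comparing Dirichlet forms shows that its spectral gap is at least $1-\varepsilon$ times that of $p_{\rm MH}$.

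### 3.2 Existing Approaches

**Volume algorithms.** The algorithm of Cousins and Vempala (2018) uses about $d^3$ membership queries per Gaussian volume, for bodies containing the unit ball. Substituting such estimates into $R$ gives only an approximately faithful chain.

**The two-coin factory.** Gonçalves et al. (2017) simulate Barker's acceptance probability $R/(1+R)$ exactly. With coins of probabilities $q(x'\mid x)$ and $q(x\mid x')$, the expected number of rounds is
$$\frac{\pi(x)+\pi(x')}{\pi(x)q(x'\mid x)+\pi(x')q(x\mid x')}.$$
Weighting by $\pi(x)q(x'\mid x)$ and pairing $(x,x')$ with $(x',x)$, the stationary average is $\frac12\sum_{x\ne x'}(\pi(x)+\pi(x'))=V^N-1$.

**Waiting times.** The multiple-hit kernels of A. Lee (2012) replace intractable probabilities by waiting times. Used here, they would wait for $x_n$ to be proposed from $x'$. Nothing bounds $q_n(x_n\mid x')$ from below, so their cost has no bound in terms of $N$ and $V$.

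**Example 1 (A flat language model).** Let $\mathcal V$ be the standard basis of $\mathbb R^V$, and let $U$ vanish on $\mathcal X$. Values and gradients at finitely many points can be prescribed independently, so we may arrange that $\mu=0$ on $\mathcal X$. Then $\pi$ and $q$ are uniform, and the ideal chain accepts every proposal. We will see that this model is nevertheless a hardest case for blind corrections.

## 4 Background: Metropolis–Hastings with Estimates

Both constructions use a standard auxiliary-variable argument (Andrieu and Roberts, 2009; Karagiannis and Andrieu, 2013; Lew et al., 2022). We state it in the form we need.

**Lemma 1.** For each ordered pair $x\ne x'$, let $Z=Z_{xx'}$ and $Z^*=Z^*_{xx'}$ be nonnegative random variables. Here $Z^*$ may depend on the noise that proposed $x'$, and its law is taken conditionally on that proposal. Suppose that for all $f\ge0$,
$$\mathbb E[Zf(Z)]=q(x'\mid x)\,\mathbb E\big[f(Z^*)\mathbf 1\{Z^*>0\}\big].\tag{1}$$
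Draw $Z_{x'x}$ independently. Reject if $Z^*=0$, and otherwise accept with probability $\min(1,rZ_{x'x}/Z^*)$. This correction is $\pi$-reversible. It is $\varepsilon$-efficient if $\mathbb E\big(1-Z_{xx'}/q(x'\mid x)\big)_+\le\varepsilon/2$ for all pairs.

*Proof.* Taking $f(z)=\min(1,rZ_{x'x}/z)$ in (1) gives
$$\pi(x)p(x'\mid x)=\mathbb E\min\big(\pi(x)Z_{xx'},\ \pi(x')Z_{x'x}\big),$$
which is symmetric. Let $W,W'$ be the two estimates divided by the probabilities they estimate. The right side is at least $\pi(x)p_{\rm MH}(x'\mid x)\,\mathbb E\min(W,W')$, and $\min(W,W')\ge1-(1-W)_+-(1-W')_+$. ∎

## 5 Faithful Projected Langevin Sampling

We build a blind correction in Section 5.1 and show that it is optimal in Section 5.2. Section 5.3 treats steered corrections.

### 5.1 A Race-based Correction

Attach an independent unit-rate Poisson clock to each of the $2N$ simulators $q_n(\cdot\mid x)$ and $q_n(\cdot\mid x')$, and make a draw whenever a clock rings. A *forward hit* is a draw from $q_n(\cdot\mid x)$ equal to $x'_n$. A *reverse hit* is a draw from $q_n(\cdot\mid x')$ equal to $x_n$.

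**Races.** The procedure $\mathrm{Race}(i,j)$ has two stages.

1. Run each forward simulator until its $i$th hit, at time $T_n$.
2. Run the reverse simulators side by side, the $n$th finishing at its $j$th hit, at time $T'_n$. Monitor the nonincreasing quantity
$$\rho(t)=r\prod_{n=1}^N\frac{T_n}{\min(T'_n,t)}.$$
Stop at the first time $\tau$ at which $\rho(\tau)=1$ or all have finished.

**Two coins.** Put $k=5N+1$. The *forward coin* runs $\mathrm{Race}(k,k+1)$. It lands heads with probability $\prod_n H_n/k$, where $n$ ranges over the unfinished positions and $H_n\le k$ counts their reverse hits so far. The *reverse coin* runs $\mathrm{Race}(k+1,k)$ and lands heads with probability $1/\rho(\tau)$.

**The decision.** Fix $M\ge1$ and start a counter at $1$. Repeatedly choose one of the two coins uniformly and flip it afresh. Forward heads lowers the counter by one, reverse heads raises it by one, and tails leaves it unchanged. Accept when the counter reaches $0$, and reject when it reaches $M+1$.

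### 5.2 Properties of the Race-based Correction

**Exactness and Cost.** Although $R$ is never computed, the acceptance probability is an explicit function of it.

**Theorem 1.** The race-based correction accepts with probability exactly
$$g_M(R)=\frac{R+R^2+\dots+R^M}{1+R+\dots+R^M}.$$
It is $\pi$-reversible and $\frac1{M+1}$-efficient, and its cost is at most $800\,MN^2V$.

*Proof Idea.* The hit counts replace the unfinished waiting times without changing any expectation. The two coins then have heads probabilities in ratio exactly $R$, and the counter performs a gambler's ruin. A race continues only while $\rho\ge1$. We may therefore weight its duration by $\rho$, which makes the stationary average factorize over positions. See Appendix B. ∎

The case $M=1$ is Barker's rule. The theorem holds for any positive proposal with independent positions. For $N=20$ and the GPT-2 vocabulary, $N^2V\approx2\times10^7$, while $V^N\approx10^{94}$.

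**Optimality.** The matching lower bound does not assume reversibility, and it asks for efficiency only on average.

**Theorem 2.** Let $0<\varepsilon\le1/6$. If a faithful blind correction has stationary acceptance rate at least $1-\varepsilon$ in Example 1, then its cost there is at least $N^2V/(216\,\varepsilon)$.

*Proof Idea.* Raise the probability of each proposed word by a factor $1+3\varepsilon/N$. Invariance now forces more rejections, but a single draw carries only $O(\varepsilon^2/(N^2V))$ information about the change. See Appendix C. ∎

Taking $M=\lceil1/\varepsilon\rceil-1$, the optimal worst-case blind cost is $\Theta(N^2V/\varepsilon)$ for $\varepsilon\le1/6$. Letting $\varepsilon\to0$ shows that no blind correction implements $p_{\rm MH}$ itself at finite cost on every model.

### 5.3 A Steered Correction

When a projection returns a word other than the desired one, it reveals a violated constraint of the desired Voronoi cell. Polylogarithmically many such constraints are enough.

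**Theorem 3.** For every $\varepsilon\in(0,1)$ there is a $\pi$-reversible, $\varepsilon$-efficient steered correction of cost at most $C\,(N\log(2V)/\varepsilon)^{C}$, where $C$ is an absolute constant.

*Proof Idea.* A polyhedron with $m$ constraints and Gaussian measure $e^{-L}$ has a boundary controlled by $L$ and $\log m$, apart from at most $L$ thin directions. Random projections find these directions, which gives a fast sampler. Running that sampler along nested polyhedra yields $Z$, and running it backwards from MuCoLa's own noise yields $Z^*$. The proposed cell typically has $L=O(N\log V)$. The reverse cell may be far smaller, but its computation can stop once rejection is certain. See Appendices D and E. ∎

## 6 Conclusions and Future Work

MuCoLa can be made exactly faithful with a number of projections that does not depend on the embedding dimension. That number is linear in the vocabulary size for blind corrections and polylogarithmic for steered ones.

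These are complexity results. We ran no experiments, and the proposals of Du et al. (2023) remain much cheaper per step. Our costs are averages at stationarity, and the exponent in Theorem 3 is large and unoptimized. The optimal steered cost remains open.

## A Related Works

**Intractable Acceptance Probabilities.** Kakkad and Vats (2024) apply Bernoulli factories to intractable proposals. For intractable products, Stumpf-Fétizon and Gonçalves (2025) merge coins by divide and conquer, which is efficient when the sub-products are suitably balanced. Dughmi et al. (2017) sample exactly from exponential weights of bounded means. Theorem 1 needs neither balance nor bounds on the individual ratios, and its cost is optimal.

Several of its ingredients are known. The ratio of waiting times is that of A. Lee (2012), and the Gamma estimator appears in Huber (2017). The functions $g_M$ are the generalized Barker rules of Agrawal et al. (2021). Random-walk factories with cost of order $1/\varepsilon$, and matching lower bounds, appear in Huber (2016). Our additions are the joint stopping rule for products, its cost analysis, and the lower bound in $N$ and $V$.

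**Gaussians on Polyhedra.** Guarantees for general convex bodies and polytopes grow polynomially with the dimension or the number of constraints (Cousins and Vempala, 2018; Kook et al., 2024; Gu et al., 2026). Dimension-free bounds are known for Lipschitz reweightings of a Gaussian (Gopi et al., 2022; Vence-Nogueira, 2026), but the indicator of a cell is not of that form.

Appendix E uses the proximal sampler (Y. T. Lee et al., 2021; Chen et al., 2022), with rejection steps as in Kook et al. (2024). It also uses linked importance sampling (Neal, 2005) and nested domains like those of Gessner et al. (2020). Lemma 2 is a relative form of the $O(\log m)$ convex influence bound of De et al. (2023, Proposition 69), which builds on Nazarov's bound for Gaussian surface area. Their absolute bound would lose a factor equal to the inverse measure of the cell.

## B Proof of Theorem 1

Imagine every reverse simulator run to completion, so that $\rho(\infty)=r\prod_nT_n/T'_n$ is defined. The $j$th hit of a simulator with hit probability $q$ occurs at a $\mathrm{Gamma}(j,q)$ time, where $q$ is the rate.

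**Stopping early does not change the coins.** Let $a$ and $a'$ be the heads probabilities of the forward and reverse coins. Since $\rho(\tau)=\max(1,\rho(\infty))$, we have $a'=\mathbb E\min(1,1/\rho(\infty))$ in $\mathrm{Race}(k+1,k)$.

We claim that $a=\mathbb E\min(1,\rho(\infty))$ in $\mathrm{Race}(k,k+1)$. If no position is unfinished at $\tau$, the coin lands heads and $\rho(\infty)\ge1$. For a nonempty set $I$ of positions, define $t$ by
$$t^{|I|}\prod_{n\notin I}T'_n=r\prod_nT_n.$$
The unfinished set equals $I$ exactly when $T'_n\le t$ off $I$ and $T'_n>t$ on $I$. In that case $\tau=t$ and $\rho(\infty)=\prod_{n\in I}t/T'_n$.

Condition on the forward times and on $(T'_n)_{n\notin I}$, which fixes $t$. For $n\in I$ with reverse hit probability $q$, the hit count $H_n(t)$ is Poisson with mean $qt$, so
$$\mathbb E\Big[\frac t{T'_n}\mathbf 1\{T'_n>t\}\Big]=\frac{qt}k\,\mathbb P\big(H_n(t)\le k-1\big)=\mathbb E\Big[\frac{H_n(t)}k\mathbf 1\{T'_n>t\}\Big].$$
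Multiplying over $n\in I$ and summing over $I$ proves the claim.

**The coins have ratio $R$.** Multiplying the $\mathrm{Gamma}(k+1,q)$ density by $k/t$ gives $q$ times the $\mathrm{Gamma}(k,q)$ density. Hence (1) holds when $Z$ is the product of $k/(\text{time of hit }k+1)$ over positions, and $Z^*$ is the product of $k/(\text{time of hit }k)$. With these choices, $a$ and $a'$ are the acceptance probabilities of Lemma 1 for $x\to x'$ and $x'\to x$. Reversibility gives $a/a'=R$.

The normalized estimate $W$ has mean $1$ and variance
$$\Big(\frac k{k-1}\Big)^N-1\le e^{1/5}-1<\frac14.$$
So $\mathbb E(1-W)_+\le1/4$, and the efficiency bound of Lemma 1 gives $\max(a,a')\ge1/2$.

**The counter.** Each move is downward with probability $R/(1+R)$. By the gambler's ruin formulas, the rejection probability is $1/(1+R+\dots+R^M)$, and the expected number of moves is
$$\frac{(1+R)\sum_{l=1}^M(1+R+\dots+R^{l-1})}{1+R+\dots+R^M}\le2M.$$
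The identity $g_M(R)=R\,g_M(1/R)$ gives reversibility. Together with $g_M(R)\ge M/(M+1)$ for $R\ge1$, it also gives efficiency.

Each move uses $1/(a+a')\le2$ flips of each coin in expectation. By Wald's identity, applied conditionally on $(x,x')$, it remains to show that either race costs at most $100N^2V$ on average.

**The cost of a race.** Let $x\sim\pi$ and $x'\sim q(\cdot\mid x)$. For an upper bound, run the race even if $x'=x$. By optional stopping, the expected number of draws equals the expected total clock time. Put $t_0=(k+1)NV\le7N^2V$. The forward stage costs $\mathbb E\sum_n i/q_n(x'_n\mid x)=iNV\le t_0$.

Let $S_n(t)=\min(T'_n,t)$ and $S(t)=\sum_nS_n(t)$. The reverse stage costs $\mathbb ES(\tau)$. Given the pair, $\mathbb E\prod_nT_n=i^N/q(x'\mid x)$. Therefore, for fixed $t$ and functions $f_n\ge0$,
$$\mathbb E\Big[\rho(t)\prod_nf_n(S_n(t))\Big]=\sum_{x'}\pi(x')\prod_n\sum_{v\in\mathcal V}\mathbb E\,\frac{i\,f_n(S_{n,v})}{S_{n,v}},\tag{2}$$
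where $S_{n,v}$ is the minimum of $t$ and a $\mathrm{Gamma}(j,q_n(v\mid x'))$ variable. For both races,
$$\sum_v\mathbb E\frac i{S_{n,v}}\le\frac i{j-1}+\frac{iV}t\le1+\frac{0.4}N+\frac{t_0}{Nt}.$$

*Long races.* The product $\rho(t)S(t)=r\prod_nT_n\cdot\sum_n\prod_{l\ne n}S_l(t)^{-1}$ is nonincreasing, and $\rho(\tau)\ge1$. Apply (2) with $f_n(s)=s$ at one position and $1$ elsewhere, and sum over that position. This gives
$$\mathbb E[S(\tau);\tau\ge t_0]\le\mathbb E[\rho(t_0)S(t_0)]\le e^{1.4}t_0.$$

*Short races.* Apply (2) with $f_n(s)=e^{s/t}$, which is at most $1+(e-1)s/t$ for $s\le t$. This gives $\mathbb E[\rho(t)e^{S(t)/t}]\le1.5\,e^{et_0/t}$. Since $u_+\le te^{u/t}$,
$$\mathbb E\big[\rho(t)(S(t)-et_0)_+\big]\le1.5\,t.$$
If $\tau<t_0$, then $t_l\le\tau<2t_l$ for some $t_l=2^{-l}t_0$ with $l\ge1$. For this $l$ we have $S(\tau)\le2S(t_l)$ and $\rho(t_l)\ge1$. Hence
$$\mathbb E[S(\tau);\tau<t_0]\le2et_0+3\sum_{l\ge1}t_l=(2e+3)t_0.$$

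The three contributions total less than $14t_0\le98N^2V$. ∎

## C Proof of Theorem 2

Put $\delta=3\varepsilon/N\le1/2$. For each $y\in\mathcal X$, modify the gradients in Example 1 so that $\mu_n(z)=s\,y_n$ at every $z\in\mathcal X$, keeping $U=0$ on $\mathcal X$. By continuity we can choose $s$ so that $q_n(y_n\mid z)=(1+\delta)/V$. The other words remain equally likely by symmetry. Call this model $U^y$, and let $a^y(x,x')$ be the acceptance probability of the correction in it.

Invariance of the uniform distribution at the state $y$ gives
$$V^{-N}\ge\sum_xV^{-N}\Big(\frac{1+\delta}V\Big)^Na^y(x,y).$$
So the average of $a^y(x,y)$ over $x$ is at most $1/(1+3\varepsilon)\le1-2\varepsilon$.

Now draw $x$ and $x'$ independently and uniformly, and run the correction on them in two experiments. In the first, its draws come from Example 1, and it rejects with probability at most $\varepsilon$. In the second, they come from $U^{x'}$, and it rejects with probability at least $2\varepsilon$. Since $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$, the divergence between the two decisions is at least $(\sqrt2-1)^2\varepsilon\ge\varepsilon/6$.

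A single draw has divergence at most
$$\frac{(\delta/V)^2}{\frac{1+\delta}V\big(1-\frac{1+\delta}V\big)}\le\frac{4\delta^2}V,$$
by the $\chi^2$ bound. By the chain rule for adaptively stopped experiments, the divergence between the decisions is at most $4\delta^2/V$ times the expected number of draws in the first experiment. That expectation is the cost in Example 1. It is therefore at least $\varepsilon V/(24\delta^2)=N^2V/(216\varepsilon)$. ∎

## D On Gaussians Restricted to Polyhedra

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and let
$$A=\{z:\langle a_i,z\rangle\le b_i,\ i\le m\},\qquad |a_i|=1,\qquad \gamma(A)=e^{-L}>0.$$
Let $X\sim\gamma(\cdot\mid A)$ have mean $\bar z$ and covariance $\Sigma$. The *slack* of constraint $i$ at $z$ is $b_i-\langle a_i,z\rangle$, and $w_i$ denotes the slack at $\bar z$. Let $\sigma_i$ be the Gaussian surface measure of facet $i$ divided by $\gamma(A)$. Constraints that define no facet, and repeated copies, get $\sigma_i=0$. Write $\lambda=\log(e+em)$. The letters $c,C$ denote positive absolute constants.

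We use the following known facts.

- **(F1)** By Prékopa's theorem, $\log\gamma(A)$ is concave in the offsets of the facets. Its gradient is $\sigma$. Hence, for all real $s_i$,
$$\gamma\{z:\langle a_i,z\rangle\le b_i+s_i\ \forall i\}\le\gamma(A)\,e^{\sum_i\sigma_is_i}.$$
- **(F2)** $\Sigma\preceq I$, by the Brascamp–Lieb inequality.
- **(F3)** A real log-concave variable $\zeta$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|\zeta|>u)\le e^{1-u}$ (Lovász and Vempala, 2007, §5). The $i$th slack of $X$ lies in $[0,2w_i]$ with probability at least $1/2$, so its standard deviation is at most $4w_i$.
- **(F4)** A log-concave vector in $\mathbb R^n$ has Poincaré constant $C_P\le C\log(en)\|\mathrm{Cov}\|_{\rm op}$ (Klartag, 2023).
- **(F5)** If $X$ has Poincaré constant $C_P$ and $Y=X+\theta\,\mathcal N(0,I)$, then $\mathrm{Var}\,\mathbb E[f(X)\mid Y]\le\mathrm{Var}f(X)/(1+\theta^2/C_P)$ (Klartag and Ordentlich, 2024, Theorem 1.1).

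For a Lipschitz vector field $v$, the divergence theorem says that $\mathbb E[\operatorname{div}v(X)-\langle X,v(X)\rangle]$ is the Gaussian flux of $v$ out of $A$, divided by $\gamma(A)$. Taking $v=z-\bar z$ gives
$$\Delta(A):=\operatorname{tr}(I-\Sigma)=\sum_i\sigma_iw_i.$$
Let $A_t=\bar z+(1-t)(A-\bar z)$. This is the set on which each slack is at least $tw_i$.

**Lemma 2.** $\Delta(A)\le123\,L\log(e+em/L)$.

*Proof.* Put $\ell=\log(e+em/L)\ge1$, $t=1/(24\ell)$ and $v(z)=z-\mathrm{Proj}_{A_t}(z)$. This field is Lipschitz, monotone and piecewise affine. Almost everywhere its derivative is the orthogonal projector $\Pi_z$ onto the span of the normals active at $\mathrm{Proj}_{A_t}(z)$, and $v(z)$ lies in that span. Let $\kappa(z)$ be the rank of $\Pi_z$, and put $\bar\kappa=\mathbb E\kappa(X)$.

On facet $i$ of $A$ we have $\langle v,a_i\rangle\ge tw_i$. The divergence theorem therefore gives
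$$t\Delta(A)\le\bar\kappa-\mathbb E\langle X,v\rangle.\tag{3}$$
For $z\in A$, the point $z-t(z-\bar z)$ lies in $A_t$. The optimality condition for the projection then gives $|v|^2\le t\langle v,z-\bar z\rangle$. It follows that $|v|\le t(|\Pi_zz|+|\bar z|)$, and that
$$\langle z,v\rangle\ge-\tfrac t4|\bar z|^2,\qquad\langle z,v\rangle+\tfrac12|v|^2\le2t\big(|\Pi_zz|^2+|\bar z|^2\big).\tag{4}$$

Jensen's inequality gives $\mathbb EF(X)\le L+\log\int e^F\,d\gamma$. We apply it three times.

1. With $F=\langle\bar z,z\rangle$, it gives $|\bar z|^2\le2L$.
2. Take $F=|\Pi_zz|^2/4+\kappa\log(s/\sqrt2)$ with $s=L/(m+L)$. Sum over all linearly independent sets of normals, and use $\mathbb Ee^{\chi^2_\kappa/4}=2^{\kappa/2}$. This gives $\int e^Fd\gamma\le(1+s)^m\le e^L$, so $\mathbb E|\Pi_XX|^2\le8L+4\ell\bar\kappa$.
3. Take $F=\kappa\log2-\langle z,v\rangle-|v|^2/2$. The map $z\mapsto z+v(z)$ is injective with Jacobian $2^\kappa$, so $\int e^Fd\gamma\le1$.

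Combining these with (4),
$$\bar\kappa\log2\le L+2t(10L+4\ell\bar\kappa)\le\tfrac{11}6L+\tfrac13\bar\kappa.$$
Thus $\bar\kappa\le5.1L$. By (3) and (4), $\Delta(A)\le\bar\kappa/t+L/2\le123\ell L$. ∎

**Lemma 3.** If $L\le\Lambda$ and $\Lambda\ge1$, then $\mathbb P(X\in A_t)\ge0.98$ for $t=c/(\Lambda\lambda)$.

*Proof.* Let $L(t)=-\log\gamma(A_t)$, and let $\bar z_t$ be the mean of $\gamma(\cdot\mid A_t)$. Differentiating the change of variables from $A$ to $A_t$ gives
$$(1-t)L'(t)=\Delta(A_t)-\langle\bar z_t,\bar z_t-\bar z\rangle\le\Delta(A_t)+|\bar z|^2/4.$$
By Lemma 2, $L'(t)\le C\Lambda\lambda$ as long as $t\le1/2$ and $L(t)\le\Lambda+1$. Integrating proves the claim for small $c$. ∎

## E Proof of Theorem 3

Fix $x\ne x'$. For $z\in\mathbb R^{Nd}$, put $y=\mu(x)+\sqrt\alpha z$ and
$$h(z)=\max_{n\le N,\ v\in\mathcal V}\big(|y_n-x'_n|^2-|y_n-v|^2\big).$$
This is the maximum of $0$ and $m=N(V-1)$ nonconstant affine functions. A *query*, consisting of $N$ projections, returns $h(z)$ and an affine function attaining it. The cell $\{h=0\}$ has Gaussian measure $q=q(x'\mid x)$. Given that $x'$ was proposed, MuCoLa's noise $\xi$ is an exact sample from $\gamma$ conditioned on this cell.

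**Proposition 1.** For $\Lambda\ge1$ and $\eta\in(0,1/2)$, there are procedures producing $Z,Z^*\in[0,1]$ that satisfy (1) and always use at most $\mathrm{poly}(\Lambda,\lambda,1/\eta)$ queries. If $q\ge e^{-\Lambda}$, then $\mathbb E|Z/q-1|\le\eta$.

We prove this in Sections E.1–E.3 and remove the condition on $q$ in Section E.4.

### E.1 A Sampler for One Level

Let $A=\{h\le t\}$. We use the notation of Appendix D, with the constraints normalized. Put $\theta=c/(\Lambda\lambda^{3/2})$, and let $G\succ0$ act as the identity on the orthogonal complement of the normals. Write $|a|_G=\sqrt{a^\top Ga}$.

A *step* from $z\in A$ first draws $Y=z+\mathcal N(0,\theta^2G)$. It then draws repeatedly from
$$Q_Y=\mathcal N\big((I+\theta^2G)^{-1}Y,\ \theta^2G(I+\theta^2G)^{-1}\big)$$
until a draw lands in $A$. The law $Q_Y$ is the posterior of a standard Gaussian given $Y$. At stationarity, given $Y$, the old point, the new point and the number of draws are independent, and the two points have the same law. So the step is reversible for $\gamma(\cdot\mid A)$, jointly with its draw count.

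Call $G$ *good* if
$$\Sigma\preceq4G\qquad\text{and}\qquad\sum_i\sigma_i|a_i|_G\le1/\theta.$$

**Lemma 4.** If $G$ is good, the transition operator is positive semidefinite with spectral gap at least $g=c\theta^2/\lambda$. A stationary step needs more than $B$ draws with probability at most $6/\sqrt B$.

*Proof.* The vector $G^{-1/2}X$ splits into independent parts. One is log-concave, in dimension at most $m$, with covariance at most $4I$. The other is standard Gaussian. By (F4) its Poincaré constant is at most $C\lambda$. The transition operator is $f\mapsto\mathbb E[\mathbb E[f(X)\mid Y]\mid X]$, so (F5) gives the first claim.

Let $s=\sqrt{2\log B}$. Obtain $A^+$ by moving constraint $i$ outward by $s\theta|a_i|_G$. By (F1), $\gamma(A^+)\le e^s\gamma(A)$. The covariance of $Q_y$ is at most $\theta^2G$, so Gaussian isoperimetry gives
$$Q_y(A^+)\ge\Phi\big(\Phi^{-1}(Q_y(A))+s\big)\ge\tfrac12\min\big(1,BQ_y(A)\big).$$
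The last step uses $\Phi(u+s)/\Phi(u)\ge\Phi(0)/\Phi(-s)\ge B$ for $u\le-s$, which follows from log-concavity of $\Phi$.

Let $\tilde\gamma=\mathcal N(0,I+\theta^2G)$. A stationary $Y$ has density $Q_y(A)/\gamma(A)$ with respect to $\tilde\gamma$. The probability of more than $B$ draws is therefore
$$\frac1{\gamma(A)}\int Q_y(A)\big(1-Q_y(A)\big)^B\,d\tilde\gamma(y)\le\frac{2\gamma(A^+)}{B\gamma(A)}\le\frac{2e^s}B\le\frac6{\sqrt B}.\qquad∎$$

### E.2 Forward and Backward Runs

A *ladder* consists of thresholds $\infty=t_0\ge t_1\ge\dots\ge t_K=0$ and matrices $G_0,\dots,G_{K-1}$. Put
$$A^{j}=\{h\le t_j\},\qquad\nu_j=\gamma(\cdot\mid A^j),\qquad p_j=\nu_j(A^{j+1}).$$
Level $j$ is *good* if $G_j$ is good for $A^j$ and $p_j\ge1/3$.

To draw a *path through $z$* at level $j$, place $z$ in a uniformly random one of $n_0$ slots. Fill the other slots by taking steps outward in both directions. Let $\hat p_j$ be the fraction of the path lying in $A^{j+1}$.

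- The *forward run* starts from $z_0\sim\gamma$. For $j=0,\dots,K-1$, it draws a level-$j$ path through $z_j$. It then picks $z_{j+1}$ uniformly among the path's points in $A^{j+1}$, and fails if there are none.
- The *backward run* starts from $z_K=\xi$. For $j=K-1,\dots,0$, it draws a level-$j$ path through $z_{j+1}$ and picks $z_j$ uniformly among all its points.

Either run also fails if some step needs more than $B$ draws. A failed run outputs $0$, and any other outputs $\prod_j\hat p_j$. The outputs are $Z$ and $Z^*$ respectively.

**Lemma 5.** Equation (1) holds for every ladder. Put $e_j=j\big(2/\sqrt{n_0g}+6n_0/\sqrt B\big)$. If levels $0,\dots,j-1$ are good, the forward point $z_j$ is within $e_j$ of $\nu_j$ in total variation. If all levels are good, then $\mathbb E|Z/q-1|\le e_K$.

*Proof.* First ignore the cap $B$. Let $P_j$ be the law of a stationary path $\omega$ together with its draw counts. Consider the following measure on $(z_j,\omega,z_{j+1})$:
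$$P_j(d\omega)\,\frac1{n_0^2}\sum_{l,l'}\delta_{\omega_l}(dz_j)\,\delta_{\omega_{l'}}(dz_{j+1})\,\mathbf 1\{\omega_{l'}\in A^{j+1}\}.$$
By reversibility, it equals $\hat p_j$ times the law of a forward level started from $\nu_j$. It also equals $p_j$ times the law of a backward level started from $\nu_{j+1}$. Chaining the levels, $\prod_j\hat p_j$ times the forward law equals $q$ times the backward law. Restricting both sides to trajectories that respect the cap gives (1).

Let $W_j=\prod_{l<j}\hat p_l/p_l$, set to $0$ after a failure. The same argument for the first $j$ levels gives
$$\mathbb E[W_jf(z_j)]\le\textstyle\int f\,d\nu_j\qquad(f\ge0).\tag{5}$$
Hence $\mathbb E|W_{j+1}-W_j|$ is at most $\mathbb E|\hat p_j/p_j-1|$ plus the probability of exceeding the cap, both computed for a stationary path. By Lemma 4,
$$\mathrm{Var}(\hat p_j/p_j)\le\frac{2(1/p_j-1)}{n_0g}\le\frac4{n_0g},$$
and the cap is exceeded with probability at most $6n_0/\sqrt B$. Summing gives $\mathbb E|W_j-1|\le e_j$. By (5), $\mathbb P(z_j\in E)\le\nu_j(E)+e_j$ for every event $E$, with failure treated as an extra state. ∎

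Thus any accuracy $e_j\le\delta$ is reached with $n_0$ and $B$ polynomial in $j$, $1/g$ and $1/\delta$.

### E.3 Learning the Ladder from Projections

**Lemma 6.** Let $A=\{h\le t\}$ satisfy $\gamma(A)\ge e^{-\Lambda}$, and let $\delta<1/2$. From $\mathrm{poly}(\Lambda,\lambda,1/\delta)$ independent copies of $X$ and as many queries, one can find a good $G$ with probability $1-O(\delta)$.

*Proof.* **Slacks.** Average $C\log(m/\delta)$ samples, and let $\hat w_i$ be the $i$th slack of the average. By (F3), Bernstein's inequality and a union bound, with probability $1-\delta$ we have $w_i/2\le\hat w_i\le2w_i$ for all $i$. Assume this holds. We compute $\hat w_i$ only when a query reveals constraint $i$.

**Thin directions.** Maintain a subspace $\mathcal T$, initially $\{0\}$, and put $d_i=\operatorname{dist}(a_i,\mathcal T)$. Call constraint $i$ *thin* if $d_i>16\hat w_i$. Let $\beta=c'/(\Lambda\lambda^{3/2})$ for a small absolute constant $c'$.

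A *probe* draws a fresh $X$ and a standard Gaussian $u$ in $\mathcal T^\perp$, and queries $X+\beta u$. If this point is outside $A$, the query reveals a violated constraint. If that constraint is thin, add its normal to $\mathcal T$. Stop after $C\log(\Lambda/\delta)$ consecutive probes with no addition.

There are at most $\Lambda$ additions. To see this, let $s_1,\dots,s_b$ be the slacks of the added constraints, each divided by its $w_i$. Under $\gamma$, given the earlier ones, $s_l$ is Gaussian with standard deviation greater than $8$. Hence $\int_Ae^{-\sum_ls_l}d\gamma\le e^{-2b}$. By Jensen's inequality this integral is at least $e^{-\Lambda-b}$, so $b\le\Lambda$.

Next put $\Gamma=\sum_i\sigma_id_i$. We claim that if $\Gamma>10/\beta$, a probe makes an addition with probability at least $0.03$. Let $F(u)=\sum_i\sigma_i\langle a_i,u\rangle_+$. By (F1),
$$\mathbb P(X+\beta u\in A\mid u)\le e^{-\beta F(u)}.$$
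We have $\mathbb EF=\Gamma/\sqrt{2\pi}$ and $\mathbb EF^2\le\Gamma^2/2$. The Paley–Zygmund inequality gives $\mathbb P(F\ge\mathbb EF/2)\ge1/(4\pi)$. So the probe leaves $A$ with probability at least $0.06$.

On the other hand, constraints that are not thin have $d_i\le32w_i$. By Lemma 3, with probability $0.98$ every slack of $X$ is at least $cw_i/(\Lambda\lambda)$. For small $c'$, a Gaussian union bound shows that with probability $0.99$ no such constraint has $\beta\langle a_i,u\rangle$ above this amount. So with probability at least $0.03$, the probe leaves $A$ and violates only thin constraints. This proves the claim.

Consequently, with probability $1-\delta$ the procedure stops with $\Gamma\le10/\beta$.

**The matrix.** Let $\Sigma_{\mathcal T}$ be the covariance of the projection of $X$ onto $\mathcal T$. By (F3) and Chebyshev's inequality in Frobenius norm, $C\Lambda^2/\delta$ fresh samples give an estimate with $\Sigma_{\mathcal T}/2\preceq\hat\Sigma\preceq2\Sigma_{\mathcal T}$, with probability $1-\delta$.

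Let $G$ equal $\hat\Sigma$ on $\mathcal T$ and the identity on $\mathcal T^\perp$. By (F2), $\Sigma\preceq2(\Sigma_{\mathcal T}\oplus I)\preceq4G$. By (F2) and (F3),
$$|a_i|_G\le\sqrt2\,(4w_i+d_i)+d_i.$$
Lemma 2 now gives $\sum_i\sigma_i|a_i|_G\le6\Delta(A)+3\Gamma\le C\Lambda\lambda^{3/2}$. This is at most $1/\theta$ when the constant in $\theta$ is small enough. ∎

*Proof of Proposition 1.* Build the ladder one level at a time, without looking at $\xi$. Take $G_0=I$, which is good. At level $j$, obtain samples from independent forward runs through the earlier levels. For $j\ge1$, use them to find $G_j$ by Lemma 6. Let $t_{j+1}$ be the median of $h$ over $C\log(1/\delta)$ further samples, and stop when it is $0$.

Suppose $q\ge e^{-\Lambda}$. With exact samples, with probability $1-\delta$ we have $p_j\ge0.4$, and also $p_j\le0.6$ unless $t_{j+1}=0$. Here we use that $h$ has no atom at a positive value. So there are at most $3\Lambda$ levels. By Lemma 5, polynomial $n_0$ and $B$ let us couple all the samples used at a level to exact ones, with error $\delta$. All levels are therefore good with probability $1-O(\Lambda\delta)$.

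To bound the work for every $q$, output $0$ in both procedures if a sampling run fails, $\hat\Sigma$ is singular, $\dim\mathcal T$ exceeds $\Lambda$, or the number of levels exceeds $3\Lambda$. Otherwise make a fresh forward or backward run.

Equation (1) holds conditionally on every outcome of the construction, and so it holds overall. It also gives $\mathbb EZ\le q$ for every outcome, so a bad outcome contributes at most $2$ to the conditional value of $\mathbb E|Z/q-1|$. Taking $\delta=c\eta/\Lambda$ and $e_K\le\eta/2$ completes the proof. ∎

### E.4 Cells of Arbitrary Size

Put $L=\log(1/q)$ and $\Lambda_j=2^{j+4}$ for $j\ge0$.

**Choosing a budget.** *Test $j$* takes the median of $C(\Lambda_j+\log(1/\varepsilon))$ independent copies of $Z$, computed with parameters $(\Lambda_j,1/20)$. It passes if the median is at least $e^{-\Lambda_j/2}$.

If $L>\Lambda_j$, each copy reaches this threshold with probability at most $0.1$, by Markov's inequality. If $L\le\Lambda_j/4$, each reaches it with probability at least $0.9$, by Proposition 1. In either case the test errs with probability at most $\varepsilon e^{-\Lambda_j}$.

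Let $J$ be the first test that passes. With probability at least $1-\varepsilon/100$, we have $L\le\Lambda_J$, and either $J=0$ or $L>\Lambda_J/8$.

**The estimates.** Compute a fresh $Z$ or $Z^*$ with parameters $(\Lambda_J,\varepsilon/10)$. Replace it by $0$ unless it lies in the window
$$[e^{-2\Lambda_J},\ u_J],\qquad u_j=8e^{-\Lambda_j/8}.$$
Neither this truncation nor averaging over $J$ affects (1). When $J$ is as above and $|Z/q-1|\le1/2$, the estimate lies in the window. The truncated estimate therefore satisfies
$$\mathbb E(1-Z/q)_+\le\frac\varepsilon{100}+\frac{2\varepsilon}{10}+\frac\varepsilon{10}<\frac\varepsilon2.$$
This holds for every pair, so Lemma 1 gives reversibility and $\varepsilon$-efficiency.

**Cost.** Compute $Z^*_{xx'}$ first, and reject if it is $0$. Otherwise draw $u$ uniformly from $(0,1)$ and put $\zeta=uZ^*/r$. The move is accepted exactly when $Z_{x'x}>\zeta$.

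Run the tests for the reverse cell in order. If test $j$ is about to start and $u_j\le\zeta$, then $Z_{x'x}\le\zeta$ whatever happens next, so reject at once. Since $Z^*\ge e^{-2\Lambda_J}$ and $r\le1/\pi(x)$, every budget used is at most
$$\bar\Lambda=C\big(\Lambda_J+\log(1/u)+\log(1/\pi(x))\big),$$
where $J$ refers to the forward cell. The step thus makes $N\cdot\mathrm{poly}(\bar\Lambda,\lambda,1/\varepsilon)$ projections.

There are $V^N$ sequences. So at stationarity, each of $\log(1/\pi(x))$ and $L=\log(1/q(x'\mid x))$ exceeds $N\log V+s$ with probability at most $e^{-s}$. Given the pair, $\mathbb P(J>j)\le e^{-\Lambda_j}$ whenever $\Lambda_j\ge4L$. Hence $\mathbb E\bar\Lambda^b=O_b\big((N\log V)^b\big)$ for every fixed $b$. Since $\lambda=O(\log(NV))$, the cost is at most $C(N\log(2V)/\varepsilon)^C$. ∎
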